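# Power-Law Limits on the Certified Robustness of Stable Recurrent Neural Networks with Sequential Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contractive recurrent neural network (RNN) comes with a certified robustness radius whose formula does not involve the sequence length $T$. We study the largest value of this radius over all contractive RNNs of width $b$ that solve a given finite-state classification task. The radius can always be kept inverse polynomial in $T$, even at width one, but the exponent can be large. For tasks with $n$ states and $b\le\sqrt n$, the worst-case exponent in the Euclidean norm is $O(n/b)$ and $\Omega(n/(b\log n))$. The lower bound holds in every norm up to width $\log_2 n-O(\log\log n)$, whereas the maximum norm attains exponent one at width $\lceil\log_2 n\rceil+1$. For a second family of tasks, we determine the exponent up to a constant factor at every width.

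## I. Introduction

A robot that classifies its surroundings from a stream of observations needs some assurance that sensing errors will not change its decision. Liu, Amini, Takáč and Motee [1] give such an assurance for stable RNNs. They combine a contraction rate, an input Lipschitz constant and a Voronoi margin into a radius within which the classification cannot change. Three questions follow. (i) How large can this radius be made by choosing a better network? (ii) How does the answer depend on the sequence length and the width? (iii) Can a better norm on the hidden state help?

We study these questions for labels computed by a fixed finite automaton. One example is deciding, from a sequence of observed turns, whether a robot has returned to its starting node in a known graph. The transition map of the network is arbitrary, so our limits apply to every architecture and training method.

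Miller and Hardt [2] showed that stable models forget remote inputs. This restricts the radius of [1] to $O(1/T)$ whenever the first input affects the label, and we know of no stronger published restriction for a fixed finite-state task. Bound propagation methods [3], including recent ones for unbounded horizons [4], [5], analyze a given network and do not optimize over all networks. Size bounds for simulating automata [6], [7] concern threshold units without a Lipschitz constraint. The obstruction to error correction in [8] concerns affine recurrences.

*Our Contributions:* Let the task have $n$ states, and let the network have width $b$.

- For $b\le\sqrt n$, every task admits a certified radius $\Omega(T^{-3-40n/b})$ (Theorem 1).
- For an explicit task with binary inputs, every stable RNN has certified radius $O(T^{-n/(110\,b\log_2 n)})$ (Theorem 3 and Corollary 1). This holds in the Euclidean norm up to width of order $n/\log^2 n$, and in every norm up to width $\log_2 n-O(\log\log n)$. The latter range is optimal up to its second-order term.
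- For the task defined by the group $\mathrm{PSL}_2(P)$, the optimal exponent is $\Theta(1+(\log P)/b)$ (Corollary 2).

The networks we construct are in fact unaffected by perturbations of size $1/4$. The decay is therefore a limitation of certification by contraction.

The construction combines the counter scheme of Bentley and Saxe [9] with a Cantor-type encoding as in [10]. The lower bounds use a recursion over scales, similar in spirit to the Solovay–Kitaev argument [11], and group-theoretic tools that are credited where they appear.

After the notation and the problem in §II and §III, §IV gives the constructions. The recursion is set up in §V, and the main theorem is proved in §VI. Particular norms and tasks are compared in §VII.

## II. Mathematical Notations

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The state space $\mathbb R^b$ carries a norm $\|\cdot\|$, and $e_1$ is its first basis vector. Balls are closed, and *nonexpansive* means $1$-Lipschitz. Two standard volume estimates hold in every norm:

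- A ball of radius $\rho$ is covered by at most $(3\rho/\delta)^b$ balls of radius $\delta\le\rho$.
- A ball of radius $N^{1/b}$ contains $N$ points with mutual distances at least $1$.

The alternating group on $[n]$ is $A_n$. The *support* of a permutation is the set of points that it moves. In bounds on the radius as $T\to\infty$, implied constants may depend on the task and on $b$. Constants in exponents are absolute.

## III. Problem Statement

We use the model of [1] with two classes and scalar inputs:
$$h(t)=F(h(t-1),x(t)),\qquad h(0)=0,\qquad p=\mathrm{Softmax}(W_ch(T)+b_c).$$
The RNN is *stable* if there are $\lambda\in(0,1)$ and $\kappa>0$ such that, for all arguments,
$$\|F(h,x)-F(h',x)\|\le\lambda\|h-h'\|,\qquad \|F(h,x)-F(h,x')\|\le\kappa|x-x'|.$$
Logits and belief vectors carry the Euclidean norm, and $\|W_c\|$ is the induced norm.

Let $\varepsilon_k$ be the least distance from a nominal belief vector of class $k$ to the Voronoi cell of the other class. Theorem 2 of [1] certifies all perturbations with $\max_t|x(t)-\tilde x(t)|<r$, where
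$$r=\frac{\min(\varepsilon_1,\varepsilon_2)}{\eta},\qquad \eta=\frac{\kappa\|W_c\|}{(1-\lambda)\sqrt2}.\tag{1}$$
For $m$ classes, [1] uses the softmax Lipschitz constant $1/\sqrt m$. The correct constant is $1/2$ [12], so the two-class certificate (1) is valid.

**Definition 1.** An *$n$-state task* consists of a finite alphabet $\Sigma\subset\mathbb Z$, a map $\Pi(a):[n]\to[n]$ for each letter $a$, and a class in $\{1,2\}$ for each element of $[n]$. The *product* of a word is defined by $\Pi(wv)=\Pi(v)\Pi(w)$. The nominal sequences are all words $w\in\Sigma^T$, and the class of $w$ is that of $\Pi(w)(1)$. The set $M$ of all products is the *transition monoid*.

Fix the task, the width and the norm. Let $r^*(T)$ be the supremum of (1) over the stable RNNs that classify every nominal sequence correctly. The network may depend on $T$. Our *objective* is to estimate the decay exponents
$$\underline\theta=\liminf_{T\to\infty}\frac{\log(1/r^*(T))}{\log T},\qquad \overline\theta=\limsup_{T\to\infty}\frac{\log(1/r^*(T))}{\log T}.$$

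## IV. Stable Recurrent Neural Networks with Polynomial Certificates

In this section the norm is either the Euclidean norm or the maximum norm. We first show that it suffices to design the dynamics on a finite set.

**Lemma 1.** Let $Z$ be a finite set in the ball of radius $R$ about the origin, and let $z_0\in Z$. For each letter $a$, let $\Phi_a$ be a $\lambda$-Lipschitz map from a subset of $Z$ into $Z$. Suppose that every word of length $T$ defines a trajectory from $z_0$. Suppose also that the first coordinates of the class 1 endpoints exceed those of the class 2 endpoints by at least $\gamma>0$. Then some stable RNN solves the task with
$$r\ge\frac{(1-\lambda)\gamma}{13R},$$
and perturbations of size at most $1/4$ do not change its output.

*Proof.* Extend each $\Phi_a$ to a $\lambda$-Lipschitz map on $\mathbb R^b$. This is possible by Kirszbraun's theorem in the Euclidean norm and by coordinatewise extension in the maximum norm [13, Ch. 1]. Compose the extension with a nonexpansive retraction onto the ball, namely projection or clipping.

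Put $\beta(u)=\min\{1,\max\{0,2-4|u|\}\}$ and
$$F(h,x)=\sum_{a\in\Sigma}\beta(x-a)\,\Phi_a(h+z_0)-z_0.$$
At most one term of the sum is nonzero. Thus $F$ is stable with constants $\lambda$ and $\kappa=4R$, and it is constant in $x$ within distance $1/4$ of each letter.

Subtract a threshold from the first coordinate of $h(T)$ to obtain $y$, with $y\ge\gamma/2$ on class 1 and $y\le-\gamma/2$ on class 2. Use the logits $(y,-y)/\gamma$. Then $\|W_c\|=\sqrt2/\gamma$ and $\varepsilon_k\ge\tanh(1/2)/\sqrt2$. Substituting into (1) proves the claim. ∎

**Theorem 1.** Consider a task with $n\ge2$ states and transition monoid $M$.

(a) For every $b$, we have $r^*(T)=\Omega(T^{-\theta})$ with $\theta=10+3(\log|M|)/b$.

(b) For $b\le n$, the same holds with
$$\theta=3+\frac{20n}{b}\cdot\frac{\log n}{\log(1+n/b)}.$$
This is at most $3+40n/b$ when $b\le\sqrt n$.

(c) In the maximum norm with $b\ge\log n+1$, we have $r^*(T)\ge1/(36T)$.

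*Proof.* Suppose that $M$ acts on a set $Y$ of size $N$, and that there are $y_1,\dots,y_d\in Y$ such that each $\phi\in M$ is determined by its *table* $(\phi y_1,\dots,\phi y_d)$. Let $B\ge2$ be an integer and put $\omega=5N^{1/b}$. We first prove that
$$r^*(T)=\Omega\big(T^{-3-(d+B)\log\omega/\log B}\big).\tag{2}$$

*Registers.* Use $J=\lfloor\log_BT\rfloor+1$ registers, indexed from $0$, with $d+B$ slots each. Number the $L=(d+B)J$ slots consecutively from $1$, starting in register $0$.

Let $t_j$ be the digit of $B^j$ in the base-$B$ expansion of the time $t$. If $t_j=0$, register $j$ is blank and represents $\phi_j=\mathrm{id}$. Otherwise it holds the table of some $\phi_j\in M$ in its positions $t_j+1,\dots,t_j+d$ and is blank elsewhere. We maintain that $\phi_0\phi_1\cdots\phi_{J-1}$ is the product of the input read so far.

When the letter $a$ arrives at a time $t<T$, let $j$ be the least index with $t_j\ne0$. Replace $\phi_j$ by $\Pi(a)\phi_0\cdots\phi_j$ and clear the registers before $j$. This preserves the invariant.

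The $i$th entry of the new table is determined by $a$, the earlier registers, and the old $i$th entry if there was one. That old entry sat one slot earlier. The update therefore has two properties:

1. The new content of each slot in registers $0,\dots,j$ depends only on $t$, $a$, and the old contents of strictly earlier slots.
2. All later registers are unchanged.

*Encoding.* Represent the elements of $Y$ by $1$-separated points of norm at most $N^{1/b}$, and represent a blank by $0$. Encode the slot contents $c_1,\dots,c_L$ as $g=\sum_i\omega^{-i}c_i$, so that $\|g\|\le1$.

Two configurations at the same time have the same blank slots. Suppose that they first differ in slot $i$. The slots after $i$ contribute at most
$$\frac{2N^{1/b}\omega^{-i}}{\omega-1}\le\frac{\omega^{-i}}2$$
to their distance, so the distance is at least $\omega^{-i}/2$.

If slot $i$ lies beyond register $j$, the update leaves the difference vector unchanged. Otherwise the updated configurations agree in slots $1,\dots,i$, so their distance is at most $\omega^{-i}/2$. In both cases the update is nonexpansive.

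At time $T$, map to $\pm\omega^{-L}e_1/4$, with the plus sign for class 1. This step is also nonexpansive, because distinct configurations are at least $\omega^{-L}/2$ apart.

*Clock.* To make the maps independent of time, put $\lambda=1-1/(4T)$ and $\nu=1-1/(2T)$. Place the point $g$ of time $t$ at
$$\lambda^tg+64T^2\nu^te_1.$$
Distances between points of equal time now contract by $\lambda$.

For times $s<t<T$, let $u=64T^2(\nu^s-\nu^t)$. Since $\nu^T\ge1/2$, we have $u\ge16T$, and so $(\lambda-\nu)u\ge4$. Two points of times $s$ and $t$ are at distance at least $u-2$. Their images are at distance at most $\nu u+2\le\lambda(u-2)$.

Lemma 1 therefore applies with $R=65T^2$ and $\gamma=\omega^{-L}/4$, which gives (2).

*Part (a).* Take $Y=M$, $d=1$, $y_1=\mathrm{id}$ and $B=2$.

*Part (b).* Put $k=\lceil b/\log n\rceil\le b$. Take $Y=[n]^k$, $d=\lceil n/k\rceil$ and $B=d+1$, with tuples $y_i$ that together list every state. Then
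$$d+B\le\frac{6n}k,\qquad B\ge1+\frac nb,\qquad \log\omega\le(1+\log5)\frac{k\log n}b.$$
Since $6(1+\log5)<20$, the claim follows from (2).

*Part (c).* Assign distinct vertices $c_i\in\{\pm1\}^b$ to the states, with first coordinate $+1$ exactly for class 1. Put $\lambda=T/(T+1)$ and $\Phi_a(\lambda^tc_i)=\lambda^{t+1}c_{\Pi(a)(i)}$ for $0\le t<T$.

The distance between $\lambda^sc_i$ and $\lambda^tc_j$ is $\lambda^s+\lambda^t$ if $i\ne j$, and $|\lambda^s-\lambda^t|$ if $i=j$. Hence $\Phi_a$ is $\lambda$-Lipschitz. Apply Lemma 1 with $R=1$ and $\gamma=2/e$. ∎

Thus contraction never forces exponential decay of the certificate on a fixed finite-state task, even with one state variable. We now show that large exponents cannot be avoided.

## V. Blind Systems and a Criterion for Decay

From here on the norm is arbitrary.

**Definition 2.** Let $\Gamma$ be a nonabelian simple group that acts transitively on $[n]$, where $n\ge2$, and is generated by two elements $\Pi(0)$ and $\Pi(1)$. The *return task* of $\Gamma$ has alphabet $\{0,1\}$, and state $1$ is its only state of class 1.

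The Cayley digraph of these generators is strongly connected. It is also aperiodic, since a period greater than one would give $\Gamma$ a nontrivial cyclic quotient. Hence there is an $\ell$ such that the words of any fixed length at least $\ell$ realize every element of $\Gamma$.

**Definition 3.** A *system* is a family of nonexpansive maps $G_{t,a}:\mathbb R^b\to\mathbb R^b$, indexed by times $t\ge1$ and letters $a\in\{0,1\}$. Given a starting time and point, a *cluster* of radius $\rho$ and center $z$ is a set of words of equal length whose endpoints lie within $\rho$ of $z$. The system is *$(\tau,\rho)$-blind* if, from every starting time and point, there is a cluster of length $\tau$ and radius $\rho$ whose products exhaust $\Gamma$.

We repeatedly use the following consequence of nonexpansiveness. If a word $v$ takes the center of a cluster to within $\delta$ of $z'$, then appending $v$ gives a cluster with center $z'$ and radius larger by at most $\delta$. In particular, a cluster can be padded by a common suffix without increasing its radius.

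**Lemma 2.** Let $K\ge2$ be an integer and let $E\ge1$. Suppose that, for all $\tau$ and $\rho>0$, every $(\tau,\rho)$-blind system is $(K\tau,\rho/E)$-blind. Then the return task satisfies
$$r^*(T)=O\big(T^{-1-\log E/\log K}\big).$$
In particular, $r^*(T)=O(1/T)$ always holds.

*Proof.* Take a stable RNN that solves the task, with $T\ge2\ell$. Let $h$ and $h'$ be terminal states of nominal sequences from different classes. The distance between their belief vectors is at least $\min_k\varepsilon_k$ and at most $\|W_c\|\,\|h-h'\|/2$. By (1),
$$r\le(1-\lambda)\|h-h'\|/\kappa.\tag{3}$$

Put $T_0=\lfloor T/2\rfloor$ and rescale the state to $\lambda^{T_0-t}h(t)/\kappa$. For $t\le T_0$ the rescaled maps are
$$G_{t,a}(g)=\kappa^{-1}\lambda^{T_0-t}F(\kappa\lambda^{t-1-T_0}g,\,a).$$
For $t>T_0$, let $G_{t,a}$ be the identity. All these maps are nonexpansive, and $\|G_{t,0}(g)-G_{t,1}(g)\|\le1$. The system is therefore $(\ell,\ell)$-blind. By induction it is $(\ell K^j,\ell E^{-j})$-blind for every $j\ge0$.

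Choose the largest $j$ with $\ell K^j\le T_0$, so that $K^j>T/(2\ell K)$. Start at time $0$ from the origin. The corresponding cluster contains two words that send state $1$ to different states. At least $\ell$ steps remain, so a common suffix completes these words to nominal sequences of different classes.

Their terminal states satisfy $\|h-h'\|\le2\ell E^{-j}\kappa\lambda^{T/2}$. Since $(1-\lambda)\lambda^{T/2}\le1/T$, inequality (3) gives $r\le2\ell E^{-j}/T$, which is the stated bound. The last assertion is the case $E=1$, whose hypothesis holds by padding. ∎

The first application uses a theorem of Gowers [14], in the form given by Nikolov and Pyber [15]. Suppose that every nontrivial irreducible complex representation of a finite group $\Gamma$ has dimension at least $D$. Then subsets with $|S_1||S_2||S_3|>|\Gamma|^3/D$ satisfy $S_3S_2S_1=\Gamma$.

**Theorem 2.** With $D$ as above, the return task of $\Gamma$ satisfies, in every norm,
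$$\underline\theta\ge\max\Big\{1,\ \frac{\log D}{5b}-2\Big\}.$$

*Proof.* Put $E=D^{1/(3b)}/12$. If $E<1$, the maximum equals $1$ and Lemma 2 applies directly. Otherwise take a $(\tau,\rho)$-blind system and put $\delta=\rho/(3E)$.

A ball of radius $\rho$ is covered by at most $(9E)^b<D^{1/3}$ balls of radius $\delta$. From every starting time and point, there is therefore a cluster of length $\tau$ and radius $\delta$ with more than $|\Gamma|D^{-1/3}$ products.

Concatenate three such clusters, starting each at the center of the previous one. The result has radius $3\delta$, and its products exhaust $\Gamma$. Thus the system is $(3\tau,\rho/E)$-blind. Lemma 2 gives $\underline\theta\ge1+\log E/\log3$, which implies the claim. ∎

For $A_n$, this argument yields an exponent of order only $(\log n)/b$. The next section obtains one that is nearly linear in $n$.

## VI. The Decay Exponent of the Alternating Group

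The norm enters through a single quantity.

**Definition 4.** Let $H$ be the least integer such that any $n$ points of the unit ball can be covered by $H$ balls of radius $1-1/n$.

Throughout this section, $\Gamma=A_n$, the integer $n$ exceeds a sufficiently large absolute constant, and
$$H\,b\log n\le n/100.\tag{4}$$
Fix a $(\tau,\rho)$-blind system and put
$$\Lambda=2^{n/(10b)},\qquad\sigma=\rho/\Lambda.$$
We will multiply the length by a polynomial in $n$ and reduce the radius almost to $\sigma$. We first do this for the image of a single state.

**Lemma 3.** For every starting time and point and every $i\in[n]$, there is a cluster of length $n^4\tau$ and radius $\sigma$ on which $\Pi(w)(i)$ takes more than $n/2$ values.

*Proof.* Call $\Pi(w)(i)$ the *label* of $w$, and call a cluster *rich* if it has more than $n/2$ labels. Blindness gives a rich cluster of length $\tau$ and radius $\rho$. We claim that a rich cluster of radius $R\in(\sigma,\rho]$ yields a rich cluster of radius $(1-\frac1{2n})R$ that is longer by at most $n^2\tau$.

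Keep one word for each label. By Definition 4, these words split into at most $H$ nonempty clusters of radius $(1-1/n)R$. Denote their centers by $z_1,z_2,\dots$ and their label sets by $I_1,I_2,\dots$. The centers have mutual distances at most $4R$, and $|\bigcup_cI_c|>n/2$.

Put $\delta=R/(2n^3)$. While none of these clusters is rich, we perform a step with the following effects:

- The common length increases by $\tau$, and each radius increases by $\delta$.
- Each distance between centers increases by at most $2\delta$.
- The sum $\sum_c|I_c|$ increases strictly, and $|\bigcup_cI_c|$ does not decrease.

There can be at most $Hn\le n^2$ such steps. In particular, the centers stay within $5R$ of each other.

To perform a step, note that every $I_c$ has at most $n/2$ elements. Hence some union $U$ of the sets $I_c$ satisfies $n/4\le|U|\le n/2$. Indeed, either one set has such a size, or we can add sets until the size first reaches $n/4$. The set $U$ has $\binom n{|U|}\ge2^{n/4}$ images under $A_n$.

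Apply blindness at the current time and at the point $z_1$. This gives words $w_\pi$ of length $\tau$ with products $\pi\in A_n$. Run each $w_\pi$ from every center and round the endpoints with error at most $\delta$, as follows.

The endpoints from $z_1$ lie in one ball of radius $\rho$. They can be rounded to at most $(3\rho/\delta)^b\le(6n^3\Lambda)^b$ values. The endpoint from any other center lies within $6R$ of the rounded endpoint from $z_1$. Given that value, it can be rounded to one of at most $(36n^3)^b$ values. By (4), the number of possible tuples of rounded endpoints is at most
$$\Lambda^b(36n^3)^{Hb}\le2^{n/10}\,n^{4Hb}\le2^{n/10+n/25}<2^{n/4}.$$

Thus two permutations $\pi,\pi'$ have the same rounded tuple while $\pi U\ne\pi'U$. It follows that $\pi I_c\ne\pi'I_c$ for some $c$.

In every cluster, replace each word $w$ by the two words $ww_\pi$ and $ww_{\pi'}$. Take the rounded endpoints as the new centers. The new label sets are $\pi I_c\cup\pi'I_c$, so the step has all the stated effects.

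When the process stops, one cluster is rich. Its radius is at most $(1-1/n)R+n^2\delta=(1-\frac1{2n})R$, which proves the claim.

After at most $\lceil2n\ln\Lambda\rceil\le n^2-1$ applications of the claim, the radius is at most $\sigma$. The length is then at most $n^4\tau$, and padding completes the proof. ∎

For a given starting time and point, define the set of *undetected differences*
$$\Delta=\big\{\Pi(w)^{-1}\Pi(w'):\ |w|=|w'|=n^4\tau,\ \text{the endpoints of }w,w'\text{ are within }2\sigma\big\}.$$
This set contains the identity and is closed under inverses.

**Lemma 4.** For every starting time and point, each element of $A_n$ is a product of at most $n^5$ elements of $\Delta$.

*Proof.* The endpoints of the words supplied by blindness lie in at most $(3\Lambda)^b\le2^{n/8}$ balls of radius $\sigma$. A common suffix does not change $\Pi(w)^{-1}\Pi(w')$. Therefore
$$\text{every }S\subseteq A_n\text{ with }|S|>2^{n/8}\text{ contains distinct }\pi,\pi'\text{ with }\pi^{-1}\pi'\in\Delta.\tag{5}$$

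Let $G$ be the group generated by $\Delta$. Applying (5) to coset representatives shows that $G$ has index at most $2^{n/8}$ in $A_n$. By Lemma 3, every orbit of $G$ on $[n]$ has more than $n/2$ points, so $G$ is transitive.

Suppose that $G$ preserves a nontrivial system of blocks. Some union $U$ of blocks then has $n/3\le|U|\le n/2$. There are at most $n/2$ blocks, so $U$ has at most $2^{n/2}$ images under $G$. It has $\binom n{|U|}\ge2^{0.9n}$ images under $A_n$. The index of $G$ is then at least $2^{0.4n}$, a contradiction. Hence $G$ is primitive.

We next find a short $3$-cycle by Bochert's argument [16, §3.3]. Call $X\subseteq[n]$ *free* if it contains the support of no nonidentity element of $\Delta$. Applying (5) to the even permutations of $X$ shows that every free set has fewer than $n/2$ points.

Let $X$ be a maximal free set. Its complement is not free, so it contains the support of some $\alpha\in\Delta\setminus\{\mathrm{id}\}$. Choose a point $x$ moved by $\alpha$. By maximality, $X\cup\{x\}$ contains the support of some $\alpha'\in\Delta\setminus\{\mathrm{id}\}$, and $\alpha'$ must move $x$. The two supports meet only in $x$, so the commutator of $\alpha$ and $\alpha'$ is a $3$-cycle.

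By Jordan's theorem, a primitive group containing a $3$-cycle contains $A_n$ [16, §3.3]. Thus $G=A_n$, which is transitive on ordered triples of distinct points. There are fewer than $n^3$ such triples, so any one can be moved to any other by at most $n^3$ elements of $\Delta$.

By conjugation, every $3$-cycle is a product of at most $2n^3+4$ elements of $\Delta$. Every even permutation is a product of at most $n$ three-cycles, and $n(2n^3+4)\le n^5$. ∎

The set $\Delta$ changes with the starting time and point, so the factorizations in Lemma 4 cannot simply be executed as input words. We use them only to guarantee growth in one step, through the local expansion argument of Babai [17].

**Theorem 3.** There is an absolute constant $n_0$ with the following property. If $n\ge n_0$ and the norm on $\mathbb R^b$ satisfies (4), then the return task of $A_n$ has
$$r^*(T)=O\big(T^{-n/(110\,b\log n)}\big).$$

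*Proof.* We show that a $(\tau,\rho)$-blind system is $(n^{11}\tau,n^7\sigma)$-blind.

Consider a cluster with center $z$ whose product set $S$ satisfies $|S|\le|A_n|/2$. Define $f(\pi)=|\pi S\setminus S|$. Then $f(\pi\pi')\le f(\pi)+f(\pi')$, and the mean of $f$ over $A_n$ is
$$|S|-|S|^2/|A_n|\ge|S|/2.$$
Apply Lemma 4 at the current time and at $z$. By subadditivity, some $\alpha=\Pi(w)^{-1}\Pi(w')\in\Delta$ has $f(\alpha)\ge|S|/(2n^5)$.

Extend every word of the cluster both by $w$ and by $w'$. The product set becomes $\Pi(w)(S\cup\alpha S)$, so its size grows by a factor of at least $1+1/(2n^5)$. Take as the new center the midpoint of the two endpoints from $z$. The radius grows by at most $\sigma$, and the length grows by $n^4\tau$.

Begin with the empty word at an arbitrary time and point. After at most $4n^6\ln n+1\le n^7/2$ steps, we obtain a cluster whose product set $S$ contains more than half of $A_n$. Starting from its center, build a second such cluster with product set $S'$.

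Since $|S|+|S'|>|A_n|$, we have $S'S=A_n$. The concatenation of the two clusters has radius at most $n^7\sigma$ and length at most $n^{11}\tau$. Padding gives the claimed blindness.

Now apply Lemma 2 with $K=n^{11}$ and $E=\Lambda/n^7$, which is at least $1$ by (4). The resulting exponent is
$$1+\frac{n/(10b)-7\log n}{11\log n}\ge\frac n{110\,b\log n}.\qquad∎$$

The proof uses no property of $F$ beyond its two Lipschitz constants, and it uses the readout only through (3). Replacing the linear layer by a nonlinear map, with its Lipschitz constant in place of $\|W_c\|$, leaves the conclusion unchanged.

## VII. Case Studies

### A. The Choice of Norm

**Corollary 1.** For sufficiently large $n$, the return task of $A_n$ has $\underline\theta\ge n/(110\,b\log n)$ in each of the following cases:

(a) the norm is arbitrary and $b\le\log n-3\log\log n-8$;

(b) the norm is Euclidean and $b\le n/(800\log^2n)$.

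*Proof.* We use the standard random covering argument. Suppose that a random ball of radius $1-1/n$ contains each fixed point of the unit ball with probability at least $\mu$. Then $\lceil(\ln n)/\mu\rceil$ independent balls leave fewer than one of $n$ given points uncovered in expectation. Hence $H\le\lceil(\ln n)/\mu\rceil$.

For (a), choose the center uniformly in the ball of radius $2$. Then $\mu=((1-1/n)/2)^b\ge2^{-b-1}$. Thus $H\le2^{b+1}\log n$, and
$$Hb\log n\le2^{b+1}\log^3n\le n/128.$$

For (b), choose the center $\xi/(2b)$ with $\xi$ uniform in $\{\pm1\}^b$. Fix $u$ with $\|u\|\le1$. The symmetric random variable $\langle u,\xi\rangle$ has second moment $\|u\|^2$ and fourth moment at most $3\|u\|^4$. By the Paley–Zygmund inequality, it is at least $\|u\|/2$ with probability at least $3/32$. On that event,
$$\Big\|u-\frac\xi{2b}\Big\|^2\le\|u\|^2-\frac{\|u\|}{2b}+\frac1{4b}\le1-\frac1{4b}\le\Big(1-\frac1n\Big)^2.$$
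Hence $H\le8\log n$.

In both cases (4) holds, and Theorem 3 applies. ∎

The table combines Corollary 1 with Theorem 1 and Lemma 2 for the return task of $A_n$.

| Norm | Width | Lower bound on $\underline\theta$ | Upper bound on $\overline\theta$ |
|---|---|---|---|
| Euclidean | $b\le\sqrt n$ | $n/(110\,b\log n)$ | $3+40n/b$ |
| Best norm | $b\le\log n-3\log\log n-8$ | $n/(110\,b\log n)$ | $3+40n/b$ |
| Best norm | $b\ge\log n+1$ | $1$ | $1$ |

When the norm may be chosen freely, adding $O(\log\log n)$ state variables reduces the optimal exponent from $\Omega(n/\log^2n)$ to $1$. The Euclidean norm has no such transition at logarithmic width. By a linear change of coordinates, the first row also covers every norm defined by a quadratic Lyapunov function.

### B. A Task with Matching Bounds

**Corollary 2.** Let $P\ge5$ be prime, and consider the return task of $\mathrm{PSL}_2(P)$ acting on the $P+1$ points of the projective line. For every $b$, in the Euclidean norm and in the maximum norm,
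$$\max\Big\{1,\ \frac{\log((P-1)/2)}{5b}-2\Big\}\le\underline\theta\le\overline\theta\le10+\frac{9\log P}b.$$
The lower bound holds in every norm.

*Proof.* The group is simple, is generated by the two elementary unipotent matrices, and has order at most $P^3$. By a theorem of Frobenius, its nontrivial irreducible representations have dimension at least $(P-1)/2$ (see [14]). Apply Theorems 1(a) and 2. ∎

The optimal exponent for this task is therefore $\Theta(1+(\log P)/b)$ at every width.

## VIII. Conclusion

On a fixed finite-state task, the robustness radius of [1] can always be kept inverse polynomial in the sequence length. In the Euclidean norm with $b\le\sqrt n$, the worst-case exponent is $n/b$ up to a factor $O(\log n)$. Below width $\log n-O(\log\log n)$, no other norm avoids the lower bound. Meanwhile, stable networks of the same width have true robustness radius at least $1/4$.

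These limits concern certification of all nominal sequences, and our constructions use general Lipschitz transition maps, not a particular cell such as the LSTM. We have not closed the logarithmic gap for $A_n$, where the exponent lies between the orders $n/(b\log n)$ and $n/b$.
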